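# Learning Tier-based Strictly $k$-Local Languages from Nearly Optimal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present the Sparse Tier Inference Algorithm (STIA), which identifies each Tier-based Strictly $k$-Local (TSL$_k$) language from nearly as little positive data as any learner could. Jardine and McMullin showed that this class is learnable in polynomial time and data when $k$ and the alphabet are constants. We let both vary. If some learner has a characteristic sample of size $\mathrm{opt}$ for a target on $m$ letters, then the STIA has one of size $O(m\cdot\mathrm{opt}\cdot\log^6\mathrm{opt}+k^2m^2)$. No learner can avoid the factor $m$. The STIA takes quadratic time independently of $k$, and linear time over a fixed alphabet. For some very simple targets, the data requirement falls from $(m-1)^k$ to $O(k^2m^2)$.

## 1 Introduction

This paper gives an efficient learner for the Tier-based Strictly $k$-Local (TSL$_k$) languages [6] whose data requirement is close to the least possible for every target. A TSL$_k$ grammar selects a set of letters, the *tier*. It judges a string by erasing all other letters and inspecting the length-$k$ substrings of what remains.

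The interest of these grammars comes from long-distance patterns in phonology [6, 8]. On the textbook description of Latin, for instance, the suffix of *navalis* changes its *l* to *r* after an earlier *l*, as in *militaris*, unless an *r* intervenes, as in *floralis*. This amounts to a ban on $ll$ on the tier $\{l,r\}$. The constraint mentions two sounds, so one would hope to learn it without observing every combination of the others.

When the tier is known, learning reduces to the Strictly Local case [3, 6]. Jardine and Heinz [8] showed how to find the tier for $k=2$. The $k$TSLIA of Jardine and McMullin [9] does so for every $k$, in quadratic time and from a sample of constant size, provided that $k$ and the alphabet are fixed. It removes a letter from the tier only after seeing that the letter can be inserted into and deleted from every attested context. Lambert [14] built an online learner on this criterion. Other work treats richer projections or several tiers [10, 16, 17], and Hanson [5] has stressed that known TSL learners require unrealistic conditions. Indeed, the insertion test requires a sample of size at least $r^k$ when $r$ letters are off the tier, however simple the constraint (Proposition 2).

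We measure a learner against all its competitors, one target at a time. Let $\mathrm{opt}(L)$ be the size of the smallest characteristic sample that any TSL$_k$ learner has for $L$, including learners that are computationally unbounded and designed to favor $L$. For a target on $m$ letters, our algorithm has a characteristic sample of size
$$O\big(m\cdot\mathrm{opt}(L)\log^6\mathrm{opt}(L)+k^2m^2\big),$$
with an absolute constant (Theorem 1). This size is also polynomial in $k$, $m$ and the number of permitted tier factors. The only exception to the latter bound is a target containing all strings over its letters, and there the sample is exactly optimal. Conversely, every learner loses a factor $\Omega(m)$ on some target (Theorem 2). To our knowledge, no earlier learner of unknown tiers has either of these upper bounds. A secondary result is that the hypothesis can be made inclusion-minimal on every sample in polynomial time.

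§2 fixes notation and the learning criterion. §3 establishes the properties of TSL languages that we need. §4 describes the algorithm and §5 proves its guarantees. §6 gives the lower bounds, and §7 concludes.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. We write $\mathrm{alph}(X)$ for the set of letters occurring in a string or set of strings $X$. A *listing* of a set of letters is a string containing each of them exactly once. The size of a finite set of strings is $\|I\|=\sum_{w\in I}(|w|+1)$. For $U\subseteq\Sigma$, the projection $\pi_U(w)$ erases from $w$ all letters outside $U$. Functions on strings are extended to sets in the usual way. We write $\log$ for $\log_2$, and all constants in $O(\cdot)$ are absolute.

Let $\rtimes,\ltimes\notin\Sigma$ be boundary symbols. The set $\mathrm{fac}_k(w)$ of *$k$-factors* consists of the length-$k$ substrings of $\rtimes w\ltimes$, or of $\rtimes w\ltimes$ alone if that string is shorter than $k$. We assume $k\ge2$, since the TSL$_1$ languages are just $\emptyset$ and the sets $A^*$ with $A\subseteq\Sigma$. Then $|\mathrm{fac}_k(I)|\le\|I\|$. Two facts follow directly from the definition.

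- **(F1)** If $f\in\mathrm{fac}_k(w)$ and all letters of $f$ lie in $U$, then $f\in\mathrm{fac}_k(\pi_U(w))$.
- **(F2)** For $f\in\mathrm{fac}_k(U^*)$, let $\bar f\in U^{\le k}$ be $f$ without its boundary symbols. Then $f\in\mathrm{fac}_k(\bar f)$, and the map $f\mapsto\bar f$ is at most two-to-one.

If $|U|=u\ge1$, the cardinality of $\mathrm{fac}_k(U^*)$ is
$$\Phi(u)=u^k+2u^{k-1}+\sum_{i=0}^{k-2}u^i=1+u\,\psi(u).$$
The function $\psi$ defined by this equation is integer-valued and strictly increasing. Also $\Phi(u)\le(u+1)^k$.

### 2.1 Learning Paradigm

We work with identification in the limit from positive data [4], and measure data by characteristic samples [7]. Fix a class $\mathcal C$ of languages. From §3 on, this is the class of TSL$_k$ languages over $\Sigma$.

**Definition 1 (Learner and characteristic sample).** Let $\mathcal A$ map finite sets of strings to grammars for members of $\mathcal C$. A finite $D\subseteq L$ is a *characteristic sample* of $L$ for $\mathcal A$ if $\mathcal A(I)$ generates $L$ for all finite $I$ with $D\subseteq I\subseteq L$. We call $\mathcal A$ a *learner* if every $L\in\mathcal C$ has such a sample.

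**Definition 2 (Optimal data).** $\mathrm{opt}(L)$ is the least size of a characteristic sample of $L$, taken over all learners.

Following Angluin [1], a finite $D\subseteq L$ is a *tell-tale* of $L$ if no $L'\in\mathcal C$ satisfies $D\subseteq L'\subsetneq L$. The next lemma collects standard observations. Part 1 is the non-clashing condition of [13], and the relation between positive characteristic samples and tell-tales is studied in [15].

**Lemma 1.** *Suppose a learner has characteristic samples $D_L$, $L\in\mathcal C$.*

1. *If $L\ne L'$, then $D_L\not\subseteq L'$ or $D_{L'}\not\subseteq L$.*
2. *Each $D_L$ is a tell-tale, and $\mathrm{opt}(L)$ is the least size of a tell-tale of $L$.*

*Proof.* If (1) failed, the output on $D_L\cup D_{L'}$ would generate both languages. In particular, $D_L\subseteq L'\subsetneq L$ is impossible.

Conversely, given a tell-tale $D$ of $L$, alter the learner so that it answers $L$ whenever $D\subseteq I\subseteq L$. This affects another target $L'$ only if $D\subseteq L'$. In that case $L'\not\subseteq L$, and adding a string of $L'-L$ to $D_{L'}$ gives a characteristic sample for the altered learner. $\square$

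## 3 Tier-based Strictly Local Languages

### 3.1 Grammars and Covers

We write grammars with permitted factors. Taking complements gives the forbidden factors used in [9]. A TSL$_k$ grammar is thus a pair $\langle T_0,S_0\rangle$ with $T_0\subseteq\Sigma$ and $S_0\subseteq\mathrm{fac}_k(T_0^*)$. It generates the strings $w$ with $\mathrm{fac}_k(\pi_{T_0}(w))\subseteq S_0$.

For a nonempty language $L$ with such a grammar, put
$$A=\mathrm{alph}(L),\qquad T=T_0\cap A,\qquad N=A-T,\qquad S=\mathrm{fac}_k(\pi_T(L)),$$
and let $m=|A|$, $t=|T|$, $s=|S|\le|S_0|$. Then
$$L=\{w\in A^*\mid\mathrm{fac}_k(\pi_T(w))\subseteq S\}.$$
We call $L$ *trivial* if $L=A^*$, and in that case we take $T=A$. Every other nonempty $L$ is *nontrivial*, and has $t\ge1$ and $s<\Phi(t)$. Since $\pi_T(L)\subseteq L$, (F1) gives
$$S=\mathrm{fac}_k(L)\cap\mathrm{fac}_k(T^*).\tag{1}$$

For a sample $I$ and $U\subseteq\mathrm{alph}(I)$, define
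$$S_U(I)=\mathrm{fac}_k(\pi_U(I)),\qquad G_U(I)=\langle U\cup(\Sigma-\mathrm{alph}(I)),\,S_U(I)\rangle.$$
The language $L_U(I)$ of this grammar consists of the $w\in\mathrm{alph}(I)^*$ with $\mathrm{fac}_k(\pi_U(w))\subseteq S_U(I)$. It always contains $I$.

A *cover* of $L$ is a finite $C\subseteq L\cap T^*$ with $\mathrm{fac}_k(C)=S$. Let $c$ be the least size of a cover.

**Lemma 2.** *We have $\max(s,t)\le c\le s(2s+k)$. Every tell-tale of $L$ has size at least $\max(c,m)$.*

*Proof.* A cover exhibits all $s$ factors and all $t$ tier letters, so $c\ge\max(s,t)$.

For $f\in S$, take a shortest $w\in L\cap T^*$ with $f\in\mathrm{fac}_k(w)$. If $|w|\ge k$, fix an occurrence of $f$ among the length-$k$ windows of $\rtimes w\ltimes$. The windows up to this occurrence are distinct, since otherwise we could cut out the stretch between two equal ones. The same holds for the windows from this occurrence on. Hence $|w|+1\le2s+k$ in every case, and these strings form a cover.

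If $D$ is a tell-tale, then $D\subseteq L_{T\cap\mathrm{alph}(D)}(D)\subseteq L$, so the last inclusion is an equality. Thus $\mathrm{alph}(D)=A$ and $\pi_T(D)$ is a cover. $\square$

### 3.2 Spacers and Their Properties

In place of free insertion, we use a much weaker property that few factors suffice to witness.

**Definition 3 (Spacer).** Let $X$ be a set of strings with $\mathrm{alph}(X)=A$. For $a\in A$, let
$$P_a=\{\rtimes a^{k-1},\,a^{k-1}\ltimes\}\cup\{a^iya^{k-1-i}\mid y\in A,\ 0\le i<k\}.$$
The letter $a$ is a *spacer* of $X$ if $P_a\subseteq\mathrm{fac}_k(X)$. The set of spacers of $X$ is $Z(X)$.

Note that $|P_a|=k(|A|-1)+3$. For a string $x=x_1\cdots x_j$, put
$$\mathrm{pad}_a(x)=a^{k-1}x_1a^{k-1}\cdots x_ja^{k-1},$$
so that $|\mathrm{pad}_a(x)|+1=k(|x|+1)$.

**Lemma 3.** *Let $L$ be a nonempty TSL$_k$ language.*

1. *If $b\in T\cap Z(L)$, then $\mathrm{pad}_b(x)\in L$ for every $x\in A^*$.*
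2. *Some $D_1\subseteq L$ of size $O(mc+km^2)$ has $P_a\subseteq\mathrm{fac}_k(D_1)$ for all $a\in N$. In particular, $N\subseteq Z(L)$.*
3. *If $L$ is nontrivial, then $T$ does not depend on the choice of grammar.*

*Proof.* (1) Each $k$-factor of $\pi_T(\mathrm{pad}_b(x))$ has length $k$ and at most one symbol other than $b$. It therefore lies in $P_b\cap\mathrm{fac}_k(T^*)$, which is contained in $S$ by equation (1).

(2) Take a smallest cover $C$, a string $w\in C$ and a listing $\nu$ of $N$. For each $a\in N$, make a copy of $C$ in which one occurrence of each $y\in T$ is replaced by $a^{k-1}ya^{k-1}$. Add the string $\mathrm{pad}_a(\nu)\,w\,a^{k-1}$. These strings project into $C$ under $\pi_T$, so they lie in $L$. They exhibit $P_a$ and have total size $O(c+km)$.

(3) Suppose another grammar yields $T'$, and $a\in T'-T$. By (2), $a$ is a spacer. By (1) applied to $T'$, we have $\mathrm{pad}_a(A^*)\subseteq L$. But $x$ and $\mathrm{pad}_a(x)$ have the same projection to $T$, so $L=A^*$, a contradiction. The case $a\in T-T'$ is symmetric. $\square$

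*Example 1.* Let $k=2$ and $A=\{l,r,v\}$, and let $L$ forbid only $ll$ on the tier $\{l,r\}$. Both $v$ and $r$ are spacers. However, $L$ contains $\mathrm{pad}_r(ll)=rlrlr$, and erasing $r$ from this string produces a factor that never occurs in $L$. Padding thus supplies evidence that a spacer belongs on the tier.

## 4 The Sparse Tier Inference Algorithm

The STIA compares a short list of complete tiers. It first discards those that fail one of three tests.

**Definition 4 (Admissible tier).** Let $I\ne\emptyset$ and $A=\mathrm{alph}(I)$. A set $U\subseteq A$ is *admissible* for $I$ if

- **(A1)** $A-U\subseteq Z(I)$,
- **(A2)** $S_U(I)\subseteq\mathrm{fac}_k(I)$, and
- **(A3)** $S_U(I)\ne\mathrm{fac}_k(U^*)$.

Condition (A2) is a variant of the deletion test of [9] in which all non-tier letters are deleted together. Condition (A3) says that the hypothesis forbids something. In particular, $\emptyset$ is never admissible.

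> **Data:** a finite sample $I\subseteq\Sigma^*$ and an integer $k\ge2$
> **Result:** a TSL$_k$ grammar
>
> 1. If $I=\emptyset$, return $\langle\emptyset,\emptyset\rangle$.
> 2. Let $A=\mathrm{alph}(I)$ and $\mathcal U=\{A-Z(I)\}\cup\{\mathrm{alph}(w)\mid w\in I\}$.
> 3. Remove from $\mathcal U$ every set that is not admissible.
> 4. If $\mathcal U$ is empty, return $G_A(I)$.
> 5. Remove from $\mathcal U$ every set that properly contains another member.
> 6. Return $G_U(I)$ for a $U\in\mathcal U$ that minimizes $|S_U(I)|/|U|$, breaking ties lexicographically.
>
> **Algorithm 1:** The Sparse Tier Inference Algorithm

The last step prefers the grammar with the fewest permitted factors per tier letter.

*Example 2.* Let $k=3$, and let $L$ consist of the strings over $\{a,b\}$ with at most two $b$s. Take $I=\{\lambda,b,bb,aaabaa\}$. The last string exhibits $P_a$, and $Z(I)=\{a\}$. Step 2 produces $\emptyset$, $\{b\}$ and $\{a,b\}$. Step 3 removes $\emptyset$, and step 5 removes $\{a,b\}$. The output has tier $\{b\}$ and permits $\rtimes\ltimes$, $\rtimes b\ltimes$, $\rtimes bb$ and $bb\ltimes$, so it generates $L$.

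A characteristic sample must defeat every wrong tier in advance, because further data can add candidates to $\mathcal U$. To describe such a sample, fix a nontrivial $L$ and put
$$B=T\cap Z(L),\qquad H=\lceil s/t\rceil.$$
By Lemma 2 and $s\le\Phi(t)-1$,
$$1\le H\le\psi(t)\qquad\text{and}\qquad tH\le2c.\tag{2}$$

Call $X\subseteq A$ *free* if $X^*\subseteq L$. An *obstruction* is an inclusion-minimal set that is not free. The set $T$ is not free, and $X$ is free exactly when $X\cap T$ is. Hence obstructions exist and are subsets of $T$. By (F2), for each obstruction $X$ we can fix a string $z_X\in X^{\le k}-L$. Minimality gives $\mathrm{alph}(z_X)=X$, so $|X|\le k$. Fix an obstruction $X_0$ of least cardinality.

Finally, a *rival* is a free set $U$ with $U\cap N\ne\emptyset$ and $A-U\subseteq Z(L)$.

**Definition 5 (Representative sample).** For nontrivial $L$, a finite $D\subseteq L$ is *representative* if it meets four conditions.

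1. **Cover condition.** $S\subseteq\mathrm{fac}_k(D)$.
2. **Spacer condition.** $P_a\subseteq\mathrm{fac}_k(D)$ for all $a\in N$.
3. **Obstruction condition.** $D$ contains
   - (a) $\mathrm{pad}_b(z_X)$ for every obstruction $X$ and every $b\in X_0\cap B$;
   - (b) $\mathrm{pad}_b(z_{X_0})$ for every $b\in B$;
   - (c) a string $w$ with $\mathrm{alph}(w)=T$, if $B\ne\emptyset$.
4. **Rival condition.** Every rival $U$ has $S_U(D)=\mathrm{fac}_k(U^*)$ or $|S_U(D)|>|U|H$.

For trivial $L$, a representative sample is a cover. For $L=\emptyset$, it is $\emptyset$.

## 5 Identification from Nearly Optimal Data

We begin with running time, measured on a word RAM with letters coded as $1,\dots,|\Sigma|$. The permitted factors are returned as pointers into $\pi_U(I)$. Writing them out would cost a further $O(k)$ each.

**Lemma 4.** *On a sample of size $n$, the STIA takes time $O(n\min(n,2^{|\Sigma|})+|\Sigma|)$.*

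*Proof.* Rename the observed letters as $1,\dots,|A|$. The suffix array and longest-common-prefix array of a string over such an alphabet can be built in linear time [11, 12]. Applied to the boundary-marked strings, concatenated with distinct separators, they group the occurrences of $k$-factors into classes of equal factors. This takes $O(n)$ time for any $k$.

A length-$k$ factor belongs to $P_a$ exactly when it contains at least $k-1$ copies of $a$, and then $a$ is one of its first two symbols. A sliding window with letter counts therefore finds $|P_a\cap\mathrm{fac}_k(I)|$ for all $a$, and hence $Z(I)$, in time $O(n)$.

The candidate sets have total size $O(n)$. Radix sorting removes duplicates, leaving at most $\min(n+1,2^{|\Sigma|})$ sets. For each candidate $U$, we group the factors of $I$ and $\pi_U(I)$ together. This decides (A2) and gives $|S_U(I)|$. We decide (A3) by comparing this number with $\Phi(|U|)$, abandoning the computation of the latter if it exceeds $n$. Condition (A1), and containment of the other candidates in $U$, are checked by scanning. Each candidate thus costs $O(n)$. $\square$

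We next show that small representative samples exist. The difficulty is that there may be exponentially many wrong tiers, so the evidence against them has to be shared.

**Lemma 5.** *Some $D_2\subseteq L$ of size $O(mc+k^2m^2)$ meets the obstruction condition.*

*Proof.* For (c), pad a listing of $T$ with a letter of $B$, at cost $k(t+1)$. This string, and those in (a) and (b), lie in $L$ by Lemma 3(1). Each string in (a) and (b) has size at most $k(k+1)$, and (b) requires at most $t$ of them.

There are at most $2t^2$ obstructions of cardinality at most two. If there is one, then $|X_0|\le2$, so together they require at most $4t^2$ strings in (a).

Any larger obstruction is obtained by adding a letter to a free set $Y\subseteq T$ with $2\le|Y|<k$. At least $|Y|!\,|Y|^{k-|Y|}\ge2^{k-1}$ strings of length $k$ have letter set exactly $Y$, and all of them belong to $S$. There are therefore at most $s/2^{k-1}$ such sets $Y$, and at most $ts/2^{k-1}$ larger obstructions. Each requires at most $k$ strings. Their total size is at most $ts\,k^2(k+1)/2^{k-1}=O(mc)$. $\square$

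**Lemma 6.** *Some $D_3\subseteq L$ of size $O(mc\log^6(2mc)+k^2m^2)$ meets the rival condition.*

*Proof.* We may assume that a rival exists. Then $m\ge2$ and $\lambda\in L$, so $N$ is free. Put $\ell=\lceil\log m\rceil$ and $q=2\ell H+1$.

**Case 1: $2^k\ge q+2$.** Here pairs of letters supply enough factors. There is a binary string of length $2^k+k-1$ whose length-$k$ substrings are all distinct [2]. Its prefix $\beta$ of length $q+k+1$ has at least $q$ distinct length-$k$ substrings containing both digits.

For disjoint nonempty sets $X,Y$ of letters, let $\beta(X,Y)$ result from substituting a listing of $X$ for $0$ and a listing of $Y$ for $1$. Suppose $U\cap X=\{x\}$ and $U\cap Y=\{y\}$. Then $\pi_U(\beta(X,Y))$ has at least $q$ factors with letter set exactly $\{x,y\}$. We say that this pair is *displayed* for $U$. Different displayed pairs contribute disjoint sets of factors.

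Arrange $N$ as the leaves of a binary tree of height at most $\ell$. Let $D_3$ consist of

- $a^i$, for $a\in N$ and $0\le i\le k$;
- $\beta(\{y\},\{a\})$, for $a\in N$ and $y\in T$ with $\{y\}$ free;
- $\beta(X,Y)$ for each internal node, where $X$ and $Y$ are the leaf sets of its children.

Each string is over a free set, so $D_3\subseteq L$. By (2), its size is
$$O\big(mk^2+(tm+\ell m)(q+k)\big)=O(mc\,\ell^2+k^2m^2).$$

Let $U$ be a rival and $u=|U|$. If $u=1$, the strings $a^i$ give $S_U(D_3)=\mathrm{fac}_k(U^*)$ by (F2). For $u\ge2$, we claim that at least $(u-1)/\ell$ pairs are displayed.

If $U$ meets $T$, the second group of strings displays $|U\cap T|\,|U\cap N|\ge u-1$ pairs. Otherwise $U\subseteq N$, and exactly $u-1$ nodes have members of $U$ below both children. Call these nodes *branching*. A branching node with no branching proper descendant has exactly one member of $U$ below each child, so it displays a pair. Distinct such nodes display distinct pairs. Every branching node is equal to or above one of them, and a path contains at most $\ell$ internal nodes. This proves the claim, and hence
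$$|S_U(D_3)|\ge q(u-1)/\ell>2H(u-1)\ge uH.$$

**Case 2: $2^k<q+2$.** Now $k=O(\log(2mc))$, so padding is cheap, and we choose $D_3$ at random. A rival $U$ is free and so does not contain $T$. Thus $\emptyset\ne T-U\subseteq B$.

Let $\Lambda=\lceil(2k+6)\ln m\rceil$. For each $v\in\{1,2,4,\dots\}$ with $v\le m$, put
$$Q_v=\lceil2(k+1)m/v\rceil\le4km/v,\qquad R_v=128\,k\,tH\,v\,\Lambda.$$
Make $R_v$ independent draws as follows. Choose $b\in B$ uniformly. Independently, choose a length $r\in\{0,\dots,Q_v-1\}$ uniformly and then $x\in A^r$ uniformly. Add $\mathrm{pad}_b(x)$ to $D_3$. By Lemma 3(1), $D_3\subseteq L$. For every outcome,
$$\|D_3\|\le\sum_vR_v\,kQ_v=O(k^4\ell^2mc)=O(mc\log^6(2mc)).$$

Fix a rival $U$. Write $u=|U|$, $d=|T-U|\ge1$, $p=u/m$ and $\Phi=\Phi(u)$. We consider only the draws with $v\le u<2v$.

*A single draw.* For $0\le j\le k$, let $W$ be the time of the $(j+1)$st success in independent trials of success probability $p$. Then $\mathbb E[W]\le Q_v/2$, and $\Pr[W=r+1]=p\Pr[\mathrm{Bin}(r,p)=j]$. Markov's inequality gives
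$$\Pr\big[|\pi_U(x)|=j\big]=\frac{\Pr[W\le Q_v]}{pQ_v}\ge\frac1{2pQ_v}\ge\frac1{16k}.$$
Given its length, $\pi_U(x)$ is uniform. So it equals any prescribed string of $U^{\le k}$ with probability at least $1/(16k\Phi)$. Independently, $b\notin U$ with probability at least $d/t$, and then $\pi_U(\mathrm{pad}_b(x))=\pi_U(x)$. By (F2), for any fixed set of $M$ factors in $\mathrm{fac}_k(U^*)$, the draw puts one of them into $S_U(D_3)$ with probability at least
$$\frac{dM}{32\,k\,t\,\Phi}.\tag{3}$$

*A single rival.* Set
$$g=u\min(H,\psi(u))=\min(uH,\Phi-1),\qquad M=\Phi-g,\qquad\mu=\min(g,M)\ge1.$$
If the rival condition fails for $U$, then $|S_U(D_3)|\le g$, so some set of $M$ factors is missed entirely. There are $\binom{\Phi}{M}\le\Phi^\mu$ such sets. Moreover,
$$\frac M\Phi=\frac M{g+M}\ge\frac\mu{2g}\ge\frac\mu{4vH}.$$
By (3), all $R_v$ draws miss a given set with probability at most $e^{-\Lambda d\mu}$. Since $\Phi\le m^{2k}$, the condition fails for $U$ with probability at most
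$$\Phi^\mu e^{-\Lambda d\mu}\le m^{-6d\mu}.$$

*All rivals.* We have $\mu\ge u-t$. Indeed $g\ge u$, and if $u>t$, then (2) gives $M\ge u(\psi(u)-\psi(t))\ge u-t$. The symmetric difference of $U$ and $T$ therefore satisfies
$$|U\triangle T|=2d+u-t\le3d\mu.$$
The probability that the condition fails for some rival is thus at most
$$\sum_{U\subseteq A,\ U\ne T}m^{-2|U\triangle T|}=(1+m^{-2})^m-1\le e^{1/2}-1<1.$$
Hence some outcome meets the rival condition. $\square$

Randomness is used only to prove that the sample exists. The algorithm itself is deterministic.

**Lemma 7.** *Let $L$ be nontrivial, $D$ representative, and $I$ finite with $D\subseteq I\subseteq L$. Every admissible $U$ satisfies $T\subseteq U$, or else satisfies both $U\not\subseteq T$ and $|S_U(I)|/|U|>s/t$.*

*Proof.* The cover and spacer conditions give $\mathrm{alph}(I)=A$. Hence $Z(I)\subseteq Z(L)$, and (A1) gives $A-U\subseteq Z(L)$.

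Suppose first that $U$ is not free, so that it contains an obstruction $X$. If there were a letter $b\in X_0-U$, then $b\in B$, and $I$ would contain $\mathrm{pad}_b(z_X)$. The projection of this string to $U$ is $z_X$, which has a factor in $\mathrm{fac}_k(T^*)-S$. By equation (1), that factor is not in $\mathrm{fac}_k(I)$, contradicting (A2). So $X_0\subseteq U$. The same argument, applied to $\mathrm{pad}_b(z_{X_0})$ for $b\in T-U$, now shows that $T\subseteq U$.

Suppose instead that $U$ is free. If $U\subseteq T$, then $\mathrm{fac}_k(U^*)\subseteq S\subseteq\mathrm{fac}_k(I)$. By (F1), $S_U(I)=\mathrm{fac}_k(U^*)$, contradicting (A3). So $U$ meets $N$ and is a rival. Condition (A3) excludes the first alternative of the rival condition, which leaves $|S_U(I)|>|U|H\ge|U|s/t$. $\square$

**Lemma 8.** *Every representative sample is characteristic for the STIA.*

*Proof.* Let $D\subseteq I\subseteq L$ with $D$ representative and $I$ finite. Step 1 handles $L=\emptyset$. If $L=A^*$, then $\mathrm{fac}_k(I)=\mathrm{fac}_k(A^*)$. By (F1), every $U$ fails (A3), and step 4 returns a grammar for $A^*$.

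Let $L$ be nontrivial. The spacer condition gives $N\subseteq Z(I)\subseteq N\cup B$. If $B=\emptyset$, then $T=A-Z(I)$. Otherwise $T=\mathrm{alph}(w)$ for some $w\in D$. In both cases, step 2 puts $T$ in $\mathcal U$.

The cover condition and (F1) give $S_T(I)=S\subseteq\mathrm{fac}_k(I)$. Also $S\ne\mathrm{fac}_k(T^*)$, so $T$ is admissible. By Lemma 7, no proper subset of $T$ is admissible. Step 5 therefore keeps $T$ and removes its proper supersets. By the same lemma, every other survivor has a ratio greater than $s/t$. The output is $G_T(I)$, which generates $L$. $\square$

**Theorem 1.** *Given $\Sigma$ and $k\ge2$, the STIA identifies every TSL$_k$ language $L$ over $\Sigma$. On a sample of size $n$, it runs in time $O(n\min(n,2^{|\Sigma|})+|\Sigma|)$.*

1. *If $L$ is empty or trivial, it has a characteristic sample of size exactly $\mathrm{opt}(L)$.*
2. *If $L$ is nontrivial and uses $m$ letters, it has a characteristic sample of size*
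$$O\big(m\cdot\mathrm{opt}(L)\log^6\mathrm{opt}(L)+k^2m^2\big).$$
*The size of this sample is also bounded by a fixed polynomial in $k$, $m$ and the number of permitted factors in any grammar for $L$.*

*Proof.* Time and identification follow from Lemmas 4 and 8. Part 1 follows from Lemmas 1, 2 and 8.

For part 2, the union of a smallest cover with the sets $D_1,D_2,D_3$ of Lemmas 3, 5 and 6 is representative. Its size is
$$O(mc\log^6(2mc)+k^2m^2).\tag{4}$$
Lemmas 1 and 2 give $c,m\le\mathrm{opt}(L)$ and $c\le s(2s+k)$, from which both bounds follow. $\square$

With $k$ and $\Sigma$ fixed, this recovers the theorem of [9], in linear time. At a polynomial cost in time, we can add a guarantee for samples that are not yet characteristic.

**Proposition 1.** *There is a learner, running in time polynomial in $n$, $k$ and $|\Sigma|$, that meets the data bounds of Theorem 1 and always returns an inclusion-minimal TSL$_k$ language containing its sample.*

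*Proof.* Let $I\ne\emptyset$ and $A=\mathrm{alph}(I)$, and let the STIA return $G_U(I)$. Call $V\subseteq U$ *safe* if $L_V(I)\subseteq L_U(I)$. Both languages have deterministic automata with $O(n)$ states, which remember the last $k-1$ tier symbols. Safety is therefore decidable in polynomial time.

Put $E_V=\{x\in A^*\mid\pi_V(x)\in\pi_V(I)\}$, a subset of $L_V(I)$. We claim that $E_V\subseteq L_U(I)$ already implies safety. Let $x\in L_V(I)$ and $f\in\mathrm{fac}_k(\pi_U(x))$. Erasing from $f$ the letters outside $V$ leaves a substring of a member of $S_V(I)$, and so a substring of $\rtimes\pi_V(w)\ltimes$ for some $w\in I$. Reinserting the erased letters there gives $y\in E_V\cap U^*$ with $f\in\mathrm{fac}_k(y)$. Hence $f\in S_U(I)$, as required.

The set $E_V$ shrinks as $V$ grows, so safety passes to supersets within $U$. One pass of greedy deletions from $U$ therefore finds an inclusion-minimal safe set $V$. The new learner returns $G_V(I)$.

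Suppose $I\subseteq L'\subseteq L_V(I)$, where $L'$ is TSL$_k$ with tier $W$ within $A$. Then $L_W(I)\subseteq L'$. If some $a\in W-U$ existed, then $U\neq A$ would be admissible and $a$ would be a spacer of $L'$. Lemma 3(1) would give $\mathrm{pad}_a(A^*)\subseteq L_U(I)$, and so $L_U(I)=A^*$, contrary to (A3). Thus $W\subseteq U$.

Let $x\in E_{V\cap W}$, and choose $w\in I$ with the same projection to $V\cap W$. The strings $\pi_V(x)$ and $\pi_W(w)$ can be merged along this common projection into a string $y$ with $\pi_V(y)=\pi_V(x)$ and $\pi_W(y)=\pi_W(w)$. Then $y\in L'\subseteq L_V(I)$, so $x\in L_V(I)\subseteq L_U(I)$. Hence $V\cap W$ is safe, and minimality gives $V\subseteq W$.

For any $x\in L_V(I)$, we now have $\pi_W(x)\in L_V(I)\subseteq L_U(I)$. The factors of $\pi_W(x)$ therefore lie in $S_U(I)$, and by (F1) in $S_W(I)$. So $x\in L_W(I)\subseteq L'$, which proves that $L'=L_V(I)$.

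Finally, characteristic samples of the STIA are tell-tales by Lemma 1. On their supersets within the target, the extra step cannot change the language. $\square$

## 6 Lower Bounds

We first quantify the gain over learners that use the insertion test. In the $k$TSLIA, a letter $a$ leaves the tier only if $v_1av_2\in\mathrm{fac}_k(I)$ for every $v_1v_2\in\mathrm{fac}_{k-1}(I)$, where insertions are made inside the boundaries.

**Proposition 2.** *Let $L$ be nontrivial. Any characteristic sample of $L$ for a learner that requires this test has size at least $|N|^k$.*

*Proof.* Assume $N\ne\emptyset$, and let $I\ne\emptyset$ be such a sample. By Lemma 3(3), every $a\in N$ passes the test on $I$. A longest $w\in I$ has $|w|\ge k-2$, since otherwise $\rtimes w\ltimes\in\mathrm{fac}_{k-1}(I)$ and the test forces $wa\in I$.

So $I$ has a factor of length $k-1$ that does not end in $\ltimes$. By the test, appending any letter of $N$ gives a $k$-factor of $I$. Dropping its first symbol gives another $(k-1)$-factor that does not end in $\ltimes$. Repeating this $k$ times shows that $N^k\subseteq\mathrm{fac}_k(I)$. $\square$

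*Example 3.* Let $L$ consist of the strings over $m$ letters that contain at most one $b$. It has the cover $\{\lambda,b\}$, so by (4) the STIA needs data of size $O(k^2m^2)$. The $k$TSLIA needs at least $(m-1)^k$.

We now show that the factor $m$ in Theorem 1 is unavoidable. The averaging step is of the kind used to bound non-clashing teaching in [13].

**Theorem 2.** *Let $|\Sigma|=m\ge4$ and $k\ge2\log m$. For every TSL$_k$ learner, there is a nontrivial target $L$ with $\mathrm{opt}(L)\ge2^k$ all of whose characteristic samples have size at least $m\cdot\mathrm{opt}(L)/400$.*

*Proof.* Choose $h=\lfloor m/2\rfloor$ disjoint two-letter tiers $T_1,\dots,T_h$. For $w\in T_i^{k-2}$, let
$$L_{i,w}=\{x\in\Sigma^*\mid\pi_{T_i}(x)\ne w\}.$$
This language forbids only $\rtimes w\ltimes$ on $T_i$. Lemmas 1 and 2 give $\mathrm{opt}(L_{i,w})\ge2^k$.

We first construct a small tell-tale. With $\sigma$ a listing of $\Sigma$, put
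$$E=(T_i^{\le k}-\{w\})\ \cup\ \{\mathrm{pad}_a(w)\mid a\in T_i\}\ \cup\ \{\mathrm{pad}_a(w\sigma)\mid a\notin T_i\}.$$
This is a subset of $L_{i,w}$. Suppose $E\subseteq L'\subseteq L_{i,w}$, where $L'$ has tier $T'$. A letter $a\in T'-T_i$ would be a spacer of $L'$, and Lemma 3(1) would put $\mathrm{pad}_a(w)\notin L_{i,w}$ in $L'$. A letter $a\in T_i-T'$ would put $w$ in $L'$, since $\mathrm{pad}_a(w)\in L'$. So $T'=T_i$, and (F2) gives $L'=L_{i,w}$. Since $m^2\le2^k$ and $mk\le2^k$, Lemma 1 yields
$$\mathrm{opt}(L_{i,w})\le\|E\|\le(k+1)2^{k+1}+mk(k+m)\le5k2^k.$$

Now fix a learner, and a smallest characteristic sample $D_{i,w}$ for each of these targets. For $i\ne j$, draw an arc from $(i,w)$ to $(j,w')$ if $D_{i,w}\not\subseteq L_{j,w'}$. By Lemma 1, any two vertices with different tiers are joined by at least one arc. Each vertex has $(h-1)2^{k-2}$ such partners, so some $(i,w)$ has at least $(h-1)2^{k-3}$ outgoing arcs.

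For each arc to $(j,w')$, choose $x\in D_{i,w}$ with $\pi_{T_j}(x)=w'$. Charge the arc to the $k-2$ positions of $x$ that carry letters of $T_j$. A position determines $x$ and $j$, and hence $w'$, so none is charged twice. As $k-2\ge k/2$ and $h-1\ge m/5$,
$$\|D_{i,w}\|\ge(k-2)(h-1)2^{k-3}\ge\frac{mk2^k}{80}\ge\frac{m\cdot\mathrm{opt}(L_{i,w})}{400}.\qquad\square$$

Since $k$ may be arbitrarily large and $\mathrm{opt}(L)\ge2^k$, no additive polynomial in $k$ and $m$ can replace the factor $m$. For $k=\lceil2\log m\rceil$, the bounds of Theorems 1 and 2 on these targets differ by a factor $O(\log^6m)$.

## 7 Discussion and Conclusion

We have shown that one efficient algorithm learns every TSL$_k$ language from a sample within a factor of about $m$ of the best achievable for that language, apart from logarithms and an additive $O(k^2m^2)$. We have also shown that the factor $m$ is necessary regardless of computing power. Unless the target contains every string over its letters, it is unnecessary to observe all combinations of non-tier letters.

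Several questions remain. We do not know whether the logarithmic factors or the additive term can be removed. The STIA retains its sample, and it would be useful to combine its data bound with the bounded memory of an online learner such as that of [14]. Finally, our bounds concern the size of a sufficient sample. How soon such a sample appears in a natural corpus, and how the algorithm should respond to noise, are matters for further study.
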